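# Covariate-Free Censoring Weights for Sufficient Dimension Reduction When Censoring Times Are Recorded

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Inverse censoring probability weighting extends sufficient dimension reduction to censored responses, at the price of a regression model for the censoring time. We show that the effect of the predictors on censoring can be left unspecified if the censoring time is recorded for every subject, including those who fail. Each subject's censoring law is assumed to lie in a known dominated family, but it may depend arbitrarily on the predictors and on the survival time. For standardized predictors satisfying the linearity and coverage conditions, weights that depend on the censoring time alone are minimax optimal for a one-dimensional central subspace, up to a logarithmic factor. The upper bound holds in any structural dimension.

For proportional hazards censoring with a known baseline and any relative risk between known positive bounds, the optimal rate is $\varepsilon\exp[\{2+o(1)\}\sqrt{\kappa\log(1/\varepsilon)}]$, where $\varepsilon$ is the uncensored rate and $\kappa$ is explicit. If the baseline is unknown and censoring is conditionally independent, rank weights attain $n^{-1/2+o(1)}$ at every fixed distribution. If the censoring times of the failures are discarded, then for a small fixed signal no estimator is uniformly consistent, even with a known baseline.

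**Keywords:** Central subspace; Curse of dimensionality; Informative censoring; Inverse censoring probability weighted estimation; Minimax rate; Rank estimation

## 1. Introduction

Studies of a time to an event often collect many predictors, with little guidance on how they should enter a model. Sufficient dimension reduction (SDR) postpones that choice. For a response $Y$ and predictors $\mathbf X\in\mathbb R^p$, it targets the central subspace $S_{Y|\mathbf X}$, the smallest subspace whose projection $P$ satisfies $Y\perp\!\!\!\perp\mathbf X\mid P\mathbf X$. Under a linearity condition on $\mathbf X$, sliced inverse regression (Li, 1991) recovers directions of this subspace from sample means, with no smoothness of the link.

Under right censoring at time $C$, one observes $\tilde Y=\min(Y,C)$ and $\delta=I(Y\le C)$. Double slicing (Li, Wang and Chen, 1999) then mixes the directions of survival with those of censoring. Lu and Li (2011) separated them by inverse censoring probability weighting (ICPW), following Koul, Susarla and van Ryzin (1981). Their estimator keeps the simplicity of inverse regression, but its theory needs a root-$n$ estimator of $P(C\ge t\mid\mathbf X)$. They used a Cox model, examined misspecification by simulation, and pointed to rank estimation as a possible alternative. Thus the modeling problem avoided for $Y$ reappears for $C$.

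Other methods replace the censoring model by structural or smoothness assumptions. Xia, Zhang and Xu (2010) smooth the conditional hazard. Ding, Qian and Wang (2020) first reduce the dimension by double slicing. Sun et al. (2019) and Zhao, Ma and Lu (2022) obtain root-$n$ estimators from the usual data when the link and certain conditional expectations are smooth. All of these assume $Y\perp\!\!\!\perp C\mid\mathbf X$. When neither the outcome nor the selection probability is smooth in the predictors, the argument of Robins and Ritov (1997) suggests that no rate can be guaranteed.

We show that this obstacle can be removed by one more observation per failure, namely the time at which the subject would have been censored. That time is available when censoring is caused by a cutoff date, or when follow-up continues after a nonfatal event. The idea is that subjects who are likely to be censored before a horizon $\tau$ also tend to be censored soon after it. A suitable function of $C$ can therefore compensate for each subject's censoring probability without estimating it.

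We make three contributions. First, for every dominated family of censoring laws, one convex program gives covariate-free weights and a nearly matching lower bound for all estimators. The weights allow informative censoring and $p>n$. Second, for proportional hazards censoring with an arbitrary relative risk between known positive bounds, we obtain a nearly root-$n$ rate. We find its sharp form when the baseline is known, and construct rank weights when it is not. Third, we prove that the additional observation is indispensable in this model. This is notable because, under conditional independence, it enters only the censoring factor of the likelihood.

Several ingredients have precedents. Eckles et al. (2025) weight a noisy running variable to balance a latent variable in regression discontinuity designs, which is the closest use of this idea that we know. Ying (2022) corrects for dependent censoring through proxy variables, and Heckman and Honoré (1989) use analyticity to identify competing risks models. The duality between linear estimators and testing bounds is due to Donoho and Liu (1991) and Juditsky and Nemirovski (2009). Polyanskiy and Wu (2019) combine it with complex analysis for mixture models. For the stability of analytic extrapolation, see Demanet and Townsend (2019).

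## 2. Sufficient Dimension Reduction with Recorded Censoring Times

### 2.1 The target and the censoring family

We observe $n$ independent copies of $(\mathbf X,\tilde Y,\delta,C)$. Fix a horizon $\tau>0$ and transformations $\mathbf b=(b_1,\dots,b_h)^\top$ that vanish on $(\tau,\infty)$, with $|b_k|\le1$ and $b_1(y)=I(y\le\tau)$. An example is $b_k(y)=(y/\tau)^{k-1}I(y\le\tau)$. Put $\mathbb B=E\{\mathbf X\mathbf b(Y)^\top\}$.

Let $\mathcal G$ be a known family of probability laws on $[0,\infty)$, dominated by a $\sigma$-finite measure. We use the following conditions.

- **(C1)** $E(\mathbf X)=0$ and $\mathrm{Cov}(\mathbf X)=\mathbf I_p$.
- **(C2)** $\mathrm{Span}(\mathbb B)=S_{Y|\mathbf X}$ has known dimension $d$, and the $d$th singular value of $\mathbb B$ is at least $\sigma>0$. At most $s$ rows of $\mathbb B$ are nonzero, for a known $2\le s\le p$.
- **(C3)** The conditional law of $C$ given $(\mathbf X,Y)$ belongs to $\mathcal G$ almost surely.

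The equality in (C2) follows from the linearity and coverage conditions used by Lu and Li (2011). Taking $s=p$ imposes no sparsity. Condition (C3) does not restrict how the member of $\mathcal G$ varies with $(\mathbf X,Y)$, and it does not require $Y\perp\!\!\!\perp C\mid\mathbf X$.

### 2.2 Estimation with covariate-free weights

A *weight* is a real function $w$ that vanishes on $[0,\tau)$. Define

$$
\mathrm{bias}(w)=\sup_{G\in\mathcal G}\Big|\int w\,dG-1\Big|,\qquad 
\|w\|_{\mathcal G}^2=\sup_{G\in\mathcal G}\int w^2\,dG,
$$

$$
\omega(\varepsilon)=\inf_w\{\mathrm{bias}(w)+\varepsilon\|w\|_{\mathcal G}\}.\tag{1}
$$

For $0<\varepsilon\le1$ we have $\varepsilon\le\omega(\varepsilon)\le1$. Since $w(C)\ne0$ implies $C\ge\tau$, condition (C3) gives

$$
\delta\,w(C)\,\mathbf b(\tilde Y)=w(C)\,\mathbf b(Y),\qquad 
|E\{w(C)\mid\mathbf X,Y\}-1|\le\mathrm{bias}(w).\tag{2}
$$

Hence $w(C)$ can take the place of the inverse censoring probability. Let

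$$
\varepsilon_n=\{s\log(ep/s)/n\}^{1/2},
$$

the usual rate for sparse inverse regression without censoring (Lin et al., 2021). The estimator has three steps.

1. Choose $w$ attaining (1) at $\varepsilon_n$ to within a factor of two.
2. Form $\ell$ blocks of $\lfloor n/\ell\rfloor$ subjects, where $\ell$ is the smallest odd integer not below $4+\log(p/s)$. Average $\delta_iw(C_i)\mathbf X_i\mathbf b(\tilde Y_i)^\top$ in each block and take entrywise medians.
3. Keep the $s$ rows of largest norm and set the others to zero. Call the result $\hat{\mathbb B}$, and let $\hat P$ project onto its first $d$ left singular vectors.

The medians guard against large weights; see Lugosi and Mendelson (2019). Below, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm.

**Theorem 1:** *There are absolute constants $c_1,c_2>0$ such that the following hold for every dominated $\mathcal G$. In (a) and (b), assume $\varepsilon_n\le1/2$ and write $\omega_n=\omega(\varepsilon_n)$.*

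*(a) Under (C1)–(C3),*

$$
E\|\hat{\mathbb B}-\mathbb B\|_F\le c_2\sqrt h\,\omega_n,\qquad 
E\|\hat P-P\|\le 2c_2\sqrt h\,\omega_n/\sigma .
$$

*(b) Let $d=1$ and $\sigma\le1/32$. Let $\mathcal P$ consist of the laws satisfying (C1)–(C3) for which $\mathbf X$ is normal and $Y\perp\!\!\!\perp C\mid\mathbf X$. Every estimator $\check P$ satisfies*

$$
\sup_{\mathcal P}E\|\check P-P\|\ge c_1\min\Big\{1,\ \frac{\omega_n}{\sigma\sqrt{\log(e\omega_n/\varepsilon_n)}}\Big\}.
$$

*If $\sigma\le c_1\omega_n$, the supremum is at least $c_1$.*

*(c) Under (C3) alone, the minimax mean absolute error for $P(Y\le\tau)$ lies between $c_1\omega(n^{-1/2})$ and $\omega(n^{-1/2})$. This remains true if $\mathbf X$ is standard normal and $Y\perp\!\!\!\perp C\mid\mathbf X$.*

All proofs are given in the Appendix. For fixed $h$, parts (a) and (b) show that $\omega_n$ is, up to constants, the smallest signal at which the direction can be recovered. The upper bounds allow informative censoring, while the lower bounds assume conditional independence. So neither that assumption nor any regression of $C$ on $\mathbf X$ improves the worst case by more than the displayed logarithm. Part (a) also shows that thresholding the rows of $\hat{\mathbb B}$ selects the active predictors consistently, provided the nonzero rows of $\mathbb B$ are of larger order than $\sqrt h\,\omega_n$.

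The size of $\omega$ depends on regularity in time. If two members of $\mathcal G$ are proportional on $[\tau,\infty)$ with a ratio other than one, then $\omega$ is bounded away from zero. This can happen for infinitely differentiable densities. Analytic families behave differently.

**Corollary 1:** *Let $\tau_1>\tau$. Suppose the survival functions of the members of $\mathcal G$ extend from $[0,\tau_1]$ to uniformly bounded holomorphic functions on a common complex neighborhood. Then $\omega(\varepsilon)=O(\varepsilon^\alpha)$ for some $\alpha>0$. If the extensions are entire and uniformly bounded on every disc, then $\omega(\varepsilon)=\varepsilon^{1-o(1)}$ as $\varepsilon\to0$.*

Nothing is assumed beyond $\tau_1$, so the corollary allows follow-up to end at a fixed time.

### 2.3 Proportional hazards censoring with an arbitrary relative risk

We now replace the exponential linear predictor of the Cox model by an arbitrary measurable function:

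$$
P(C\ge t\mid\mathbf X,Y)=\exp\{-g\Lambda_0(t)\},\qquad g=g(\mathbf X,Y)\in[g_-,g_+].\tag{3}
$$

Here $0<g_-<g_+$ are known, and $\Lambda_0$ is continuous and increases strictly from $0$ to $\infty$. We normalize $\Lambda_0(\tau)=1$, so every subject remains under follow-up at $\tau$ with probability between $e^{-g_+}$ and $e^{-g_-}$. Let

$$
\kappa=\frac2\pi\,\mathrm{AGM}(g_+,\ g_+-g_-),
$$

where AGM is the arithmetic–geometric mean.

**Theorem 2:** *Let $\mathcal G$ be the family (3) with $\Lambda_0$ known. As $\varepsilon\to0$,*

$$
\omega(\varepsilon)=\varepsilon\exp\Big[\{2+o(1)\}\sqrt{\kappa\log(1/\varepsilon)}\Big].\tag{4}
$$

*Consequently, under (C1)–(C3), with $h$ and $\sigma$ fixed and $\varepsilon_n\to0$, the risk of $\hat P$ is at most the right side of (4) at $\varepsilon_n$. For $d=1$ and $\sigma\le1/32$, that expression is the minimax risk, both under (C1)–(C3) and over $\mathcal P$.*

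For fixed $p$ the rate is $n^{-1/2}\exp[\{1+o(1)\}\sqrt{2\kappa\log n}]$. A uniform root-$n$ rate is therefore impossible, but the loss is smaller than every power of $n$. By Theorem 1(c), the same rate is minimax for the survival probability at $\tau$.

Weights attaining (4) have the form

$$
w(t)=I(t\ge\tau)\sum_{j=1}^K a_j\exp\{-(g_j-g_-)\Lambda_0(t)\}.\tag{5}
$$

The nodes $g_j\in[g_-,g_+]$ are specified in Appendix A.4, and $K$ is of order $\log(1/\varepsilon)$. The coefficients solve the $K$ linear equations that make $w(C)$ have mean one when $g=g_1,\dots,g_K$.

### 2.4 Rank estimation with an unknown baseline

Next let $\Lambda_0$ be unknown, with no smoothness beyond continuity. We also consider the larger model

$$
P(C\ge t\mid\mathbf X,Y)=\{1+rg\Lambda_0(t)\}^{-1/r},\tag{6}
$$

where $r=r(\mathbf X,Y)\in[0,1]$ and $g=g(\mathbf X,Y)\in[g_-,g_+]$ are arbitrary. The limit $r=0$ is (3), and $r=1$ is the proportional odds model. Lu and Li (2011) varied $r$ in their sensitivity analysis.

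Let $\hat U_i=n^{-1}\sum_jI(C_j\ge C_i)$ be the normalized rank of $C_i$. A *rank estimator* is

$$
\hat{\mathbb B}_R=\frac1n\sum_{i=1}^n\delta_i\,v(\hat U_i)\,\mathbf X_i\mathbf b(\tilde Y_i)^\top\tag{7}
$$

for a score function $v$. Let $\hat P_R$ project onto its first $d$ left singular vectors.

**Theorem 3:** *Assume (C1) and (C2), with $g_-,g_+$ known and $\Lambda_0$ unknown.*

*(a) There are $\alpha,c_3>0$, depending only on $g_-$ and $g_+$, and deterministic scores such that, uniformly over model (6) and $p\le n$,*

$$
E\|\hat P_R-P\|\le c_3\sqrt h\,(p/n)^{\alpha/2}/\sigma .
$$

*(b) Let $p$ be fixed. There is a data-driven choice of scores such that, at every fixed law satisfying (3) with $g=g(\mathbf X)$,*

$$
\|\hat P_R-P\|=O_p(n^{-1/2+\eta})\quad\text{for every }\eta>0 .
$$

The scores in (b) are chosen using an estimate of the marginal distribution of $g(\mathbf X)$. That estimate need only be consistent, and it may converge arbitrarily slowly. In contrast, the theory of Lu and Li (2011) requires a root-$n$ expansion for the estimated conditional censoring distribution.

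## 3. The Need for Recorded Censoring Times

The usual data contain $C$ only when $\delta=0$. The next result shows that they cannot support a theorem like Theorem 2.

**Theorem 4:** *Let $\mathcal G$ be the family (3) with $\Lambda_0$ known, and let $d=1$. There is $\sigma_0>0$, depending only on $g_-$ and $g_+$, with the following property. For every $0<\sigma\le\sigma_0$, every $n$, and every estimator $\check P$ based only on $\{(\mathbf X_i,\tilde Y_i,\delta_i)\}$,*

$$
\sup_{\mathcal P}E\|\check P-P\|\ge1/2,
$$

*where $\mathcal P$ is the class in Theorem 1(b).*

In this class, for fixed $p$ and a small fixed signal, recording the censoring times of the failures lowers the minimax risk from a constant to $n^{-1/2+o(1)}$.

## 4. Discussion

When censoring times are recorded, an assumption about the shape of the censoring law in time can replace a model for its dependence on the predictors. The argument is not specific to SDR, since (2) applies to the mean of any bounded function of $(\mathbf X,Y)$ that vanishes for $Y>\tau$.

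The assumption in time is substantive. The method extrapolates across $\tau$, and its weights can be negative. Model (3) also describes $C$ on both sides of $Y$, so it fails if the event itself changes the drop-out hazard. We have not studied finite-sample performance numerically.

Our lower bounds concern $d=1$ and use irregular links. They do not conflict with root-$n$ results for smooth links. Theorem 3(b) is pointwise, and we do not know the uniform minimax rate when the baseline is unknown.

## Appendix: Proofs

We use the two-constants theorem (Ransford, 1995, Chapter 4) in the following form. Let $f$ be holomorphic in a bounded convex domain, with $|f|\le M$ there and $|f|\le m\le M$ on a compact segment inside it. Then $|f(z)|\le m^{\alpha(z)}M^{1-\alpha(z)}$. Here $\alpha$, the harmonic measure of the segment, is continuous and positive and equals one on the segment.

### A.1 Proof of Theorem 1(a)

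By (C1), $|E(\mathbf X\xi)|\le(E\xi^2)^{1/2}$ for every scalar variable $\xi$. By (2), the summands in Step 2 therefore have a mean $\mathbb B_w$ with

$$
\|\mathbb B_w-\mathbb B\|_F\le\sqrt h\,\mathrm{bias}(w).
$$

Each entry of a block average has variance at most $\varsigma^2=2\ell\|w\|_{\mathcal G}^2/n$. Here we used $n\ge\ell$, which follows from $\varepsilon_n\le1/2$.

Let $\tilde{\mathbb B}$ be the matrix of medians, and let $Z$ be an entry of $\tilde{\mathbb B}-\mathbb B_w$. Chebyshev's inequality and a union bound over sets of blocks give $P(|Z|>u\varsigma)\le(2/u)^\ell$ for $u\ge1$. Integrating over $u\ge2e$ gives

$$
E(Z^2-4e^2\varsigma^2)_+\le4e^{2-\ell}\varsigma^2 .
$$

With a subscript $\mathcal A$ denoting restriction to a set of rows, it follows that

$$
E\max_{|\mathcal A|\le2s}\|(\tilde{\mathbb B}-\mathbb B_w)_{\mathcal A}\|_F^2
\le4e^2h\varsigma^2(2s+pe^{-\ell})\lesssim h\,\varepsilon_n^2\|w\|_{\mathcal G}^2 .
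$$

Take $\mathcal A$ to be the union of the row supports of $\hat{\mathbb B}$ and $\mathbb B$. Since $\hat{\mathbb B}_{\mathcal A}$ is a best approximation to $\tilde{\mathbb B}_{\mathcal A}$ with $s$ nonzero rows, $\|\hat{\mathbb B}-\mathbb B\|_F\le2\|(\tilde{\mathbb B}-\mathbb B)_{\mathcal A}\|_F$. This proves the first bound.

The $(d+1)$th singular value of $\hat{\mathbb B}$ is at most $\|\hat{\mathbb B}-\mathbb B\|$. Hence

$$
\sigma\|\hat P-P\|=\sigma\|(\mathbf I_p-\hat P)P\|\le\|(\mathbf I_p-\hat P)\mathbb B\|\le2\|\hat{\mathbb B}-\mathbb B\|,\tag{8}
$$

which proves the second. ∎

### A.2 Two lemmas and the proof of Corollary 1

**Lemma 1:** *Let $0<\varepsilon\le1$. There are $G_1,\dots,G_m\in\mathcal G$, a signed measure $\nu=\sum\nu_jG_j$ with $\sum|\nu_j|\le1$, and a mixture $M=\sum m_jG_j$, such that $\nu\ll M$ on $[\tau,\infty)$ and*

$$
\sum_j\nu_j=\omega(\varepsilon)/3,\qquad\int_{[\tau,\infty)}(d\nu/dM)^2\,dM\le\varepsilon^2 .
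$$

*Proof.* Being dominated, $\mathcal G$ has a sequence $G_1,G_2,\dots$ that is dense in total variation. Let $\omega^{(m)}$ be the value of (1) for its first $m$ members, and take $\omega'>\sup_m\omega^{(m)}$. Choose $w_m$ with bias at most $\omega'$ and norm at most $\omega'/\varepsilon$ on those members.

A diagonal subsequence converges weakly in every $L^2(G_1+\dots+G_j)$. The limits are compatible and define a weight $w$ that obeys both bounds for all $G_j$. The norm bound extends to $\mathcal G$ by truncating $w^2$. The bias bound then extends because

$$
\Big|\int w\,d(G-G_j)\Big|^2\le2\|w\|_{\mathcal G}^2\,\|G-G_j\|_1 .
$$

Thus $\omega(\varepsilon)\le2\omega'$, and some $m$ has $\omega^{(m)}\ge\omega(\varepsilon)/3$.

For this $m$,

$$
\omega^{(m)}=\inf_w\max_{\nu,M}\Big\{\int(1-w)\,d\nu+\varepsilon\|w\|_{L^2(M)}\Big\},
$$

where $(\nu_j)$ ranges over the unit $\ell_1$ ball and $(m_j)$ over the simplex. The expression is continuous, convex in $w\in L^2(G_1+\dots+G_m)$, and concave in $(\nu,M)$. The minimax theorem (Sion, 1958) lets us exchange the two operations.

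By homogeneity, the inner infimum equals $\sum\nu_j$ if $|\int w\,d\nu|\le\varepsilon\|w\|_{L^2(M)}$ for all weights, and equals $-\infty$ otherwise. This inequality is the stated bound on $d\nu/dM$. Take a maximizing pair and scale $\nu$ down. ∎

*Proof of Corollary 1.* With $\nu$ from Lemma 1, put $H(t)=\nu[t,\infty)$. Then $H(0)=\omega(\varepsilon)/3$, and $|H|\le\varepsilon$ on $[\tau,\tau_1]$ by the Cauchy–Schwarz inequality. The extension of $H$ obeys the common bound, so the two-constants theorem gives the first claim. In the entire case, apply it in discs of radius $R$. The harmonic measure of $[\tau,\tau_1]$ at $0$ tends to one as $R\to\infty$, and $\omega(\varepsilon)\ge\varepsilon$. ∎

The next lemma hides a latent variable in the fine structure of the index, as in Robins and Ritov (1997).

**Lemma 2:** *Let $\mathbf X\sim N(0,\mathbf I_p)$ and $Y\perp\!\!\!\perp\mathbf X\mid\gamma^\top\mathbf X$, with $|\gamma|=1$. Let $J$ take finitely many values, and let $C$ have law $G_J\in\mathcal G$ given $(\mathbf X,Y,J)$. Write $Q$ for the law of $(\mathbf X,Y,C)$.*

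*There are random laws $Q_k$ under which $\mathbf X$ is standard normal, $Y$ is a function of $\gamma^\top\mathbf X$, and (C3) holds, such that $E(Q_k^{\otimes n})\to Q^{\otimes n}$ in total variation as $k\to\infty$. The means of $b_1(Y)$ and $\gamma^\top\mathbf X\,b_1(Y)$ under $Q_k$ converge in probability to their means under $Q$.*

*Proof.* Divide the line into $k$ intervals of equal normal probability. Attach two independent uniform variables to each interval, independently across intervals. Given $\mathbf x$, use the pair attached to the interval containing $\gamma^\top\mathbf x$. Generate $Y(\mathbf x)$ from the first by the quantile function of $Y$ given $\gamma^\top\mathbf x$. Generate $J(\mathbf x)$ from the second by that of $J$ given $(\mathbf x,Y(\mathbf x))$. Under $Q_k$, set $Y=Y(\mathbf X)$ and draw $C$ from $G_{J(\mathbf X)}$.

With probability at least $1-n^2/k$, the $n$ subjects occupy different intervals. On that event the mixture coincides with $Q^{\otimes n}$. Each of the two means is a sum of independent contributions from the intervals and has the correct expectation. Its variance is at most $1/k$ by the Cauchy–Schwarz inequality. ∎

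Under $Q_k$ we have $Y\perp\!\!\!\perp C\mid\mathbf X$, and every column of $\mathbb B$ is a multiple of $\gamma$. Suppose $\gamma$ has at most $s$ nonzero entries and $|E_Q\{\gamma^\top\mathbf X\,b_1(Y)\}|>\sigma$. Then, with probability tending to one, $Q_k\in\mathcal P$ and its central subspace is $\mathrm{Span}(\gamma)$. Since the loss may be truncated at one, a lower bound on the average risk over finitely many such $Q$ is also a lower bound over $\mathcal P$.

### A.3 Proof of Theorem 1(b) and (c)

Apply Lemma 1 with $\varepsilon=\varepsilon_n$, and put $\theta=\omega_n/3$. Let $(\pi_j)$ be the probability vector proportional to $(|\nu_j|+m_j)$, and let $\bar G=\sum\pi_jG_j$. Then $|\nu_j|\le2\pi_j$ and $\bar G\ge M/2$, so

$$
\int_{[\tau,\infty)}(d\nu/d\bar G)^2\,d\bar G\le2\varepsilon_n^2 .
$$

*The directions.* By the Varshamov–Gilbert bounds (Massart, 2007, Lemmas 4.7 and 4.10), there is a set $\mathcal V$ of at least two unit vectors orthogonal to $\mathbf e_1$ with the following properties. Each has at most $s-1$ nonzero entries, their mutual distances are at least $1/2$, and $\log|\mathcal V|\gtrsim s\log(ep/s)$.

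For $0<\eta\le1/2$, consider $\gamma=(1-\eta^2)^{1/2}\mathbf e_1+\eta\mathbf v$ with $\mathbf v\in\mathcal V$. The corresponding projections are at mutual distance at least $\eta/3$.

*The laws.* Let $c_0\le1/8$ be a small absolute constant, and put

$$
\rho_0(\mathbf x)=\tfrac12+2\sigma\sin x_1,\qquad
\Delta(\mathbf x)=2\sigma\{\sin(\gamma^\top\mathbf x)-\sin x_1\}.
$$

Let $a(\mathbf x)$ be $\Delta(\mathbf x)/\theta$ truncated to $[-c_0,c_0]$, and let $\Delta_1=\Delta-\theta a$. Define a law $Q_\gamma$ with $\mathbf X$ standard normal, $Y\in\{\tau,2\tau\}$, and

$$
P(J=j\mid\mathbf X)=\pi_j,\qquad 
P(Y=\tau,J=j\mid\mathbf X)=\pi_j(\rho_0+\Delta_1)+\nu_ja .
$$

Given $(\mathbf X,Y,J)$, let $C$ have law $G_J$. These are valid probabilities, since $\rho_0+\Delta_1\in[7/16,9/16]$ and $|\nu_ja|\le\pi_j/4$.

Summing over $j$ gives $P(Y=\tau\mid\mathbf X)=1/2+2\sigma\sin(\gamma^\top\mathbf X)$. Thus $E\{\gamma^\top\mathbf X\,b_1(Y)\}=2e^{-1/2}\sigma>\sigma$, and Lemma 2 applies.

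*The divergence.* Under every $Q_\gamma$, the censoring time has law $\bar G$ and is independent of $\mathbf X$. The data contain nothing beyond $(\mathbf X,C)$ when $C<\tau$. When $C\ge\tau$,

$$
P(Y=\tau\mid\mathbf X,C)=\rho_0+\Delta_1+a\,\frac{d\nu}{d\bar G}(C).
$$

Use the law with $\Delta=0$ as a reference. Bounding Kullback–Leibler divergence by chi-squared divergence, one observation contributes at most $10(E\Delta_1^2+2c_0^2\varepsilon_n^2)$.

Put $L=\log(e\omega_n/\varepsilon_n)$ and $\eta=\min\{1/2,\ c_0\theta/(8\sigma\sqrt L)\}$. We have $|\Delta|\le4\sigma\eta|Z|$ for a standard normal $Z$, and $E(|Z|-u)_+^2\le e^{-u^2/2}$ for $u\ge0$. Therefore

$$
E\Delta_1^2\le\frac{c_0^2\theta^2}{4L}\,E(|Z|-2\sqrt L)_+^2\le c_0^2\varepsilon_n^2 .
$$

If $4\sigma\le c_0\theta$, then $\Delta_1=0$ for every $\eta$, and we take $\eta=1/2$ instead.

In both cases the divergence for the whole sample is at most $30c_0^2s\log(ep/s)$. For small $c_0$, Fano's inequality bounds the average testing error below by an absolute constant; when $|\mathcal V|=2$, use Pinsker's inequality. The average risk is therefore at least a constant times $\eta$, which proves (b).

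For (c), the upper bound follows from (2) by averaging $\delta_iw(C_i)b_1(\tilde Y_i)$. For the lower bound, use the same construction with $\varepsilon=n^{-1/2}$, $\rho_0=1/2$ and $\Delta=\pm c_0\theta$. The two values of $P(Y\le\tau)$ differ by $2c_0\theta$, and both sample divergences from the reference are $O(c_0^2)$. Pinsker's inequality and Lemma 2 finish the proof. ∎

### A.4 Proof of Theorem 2

*Step 1: reduction to approximation in a Hardy space.* Changing the time scale, assume $\Lambda_0(t)=t$ and $\tau=1$. Put $x_0=g_-/2$, $x_1=g_+-x_0$ and $\mathcal I=[x_0,x_1]$. Define

$$
F(z)=\frac{e^z}{z+x_0},\qquad W(z)=e^{-x_0}\int_0^\infty w(1+t)e^{-(z+x_0)t}\,dt .
$$

Under the exponential law with rate $g=z+x_0$, the mean of $w$ is $W(z)/F(z)$.

Also, $\|w\|_{\mathcal G}^2$ lies between $g_-$ and $g_+$ times $\int w(t)^2e^{-g_-t}dt$. By the Paley–Wiener theorem, $W$ ranges over the functions in the Hardy space $H^2$ of the right half-plane that are real on the positive axis. Its norm $\|W\|_2$ on the imaginary axis is comparable to $\|w\|_{\mathcal G}$. Hence, with constants depending on $g_-$ and $g_+$,

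$$
\omega(\varepsilon)\asymp\inf_W\Big\{\max_{\mathcal I}|W-F|+\varepsilon\|W\|_2\Big\}.\tag{9}
$$

*Step 2: the nodes.* We use the equilibrium measure of Zolotarev's problem; see Beckermann and Townsend (2017) for that problem. Define

$$
d\mu(y)=\frac{\kappa\,dy}{\pi\sqrt{(y^2-x_0^2)(x_1^2-y^2)}}\quad(y\in\mathcal I),\qquad
u(z)=\int\log\Big|\frac{z+y}{z-y}\Big|\,d\mu(y).
$$

In the variable $y^2$, the measure $2y\,d\mu$ is $\kappa$ times an arcsine law. So $2\int y\,d\mu=\kappa$. The Stieltjes transform of the arcsine law shows that $u'=0$ inside $\mathcal I$, and that

$$
u'(x)=-\kappa\{(x^2-x_0^2)(x^2-x_1^2)\}^{-1/2}\quad\text{for }x>x_1 .
$$

Gauss's formula for the complete elliptic integral gives

$$
\int_{x_1}^\infty\frac{dx}{\sqrt{(x^2-x_0^2)(x^2-x_1^2)}}=\frac{\pi}{2\,\mathrm{AGM}(x_1+x_0,\ x_1-x_0)}=\frac1\kappa .
$$

The function $u$ is continuous and vanishes at infinity, so $u=1$ on $\mathcal I$. It also vanishes on the imaginary axis. By the maximum principle, $u\le1$ in the right half-plane.

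For a large real $m$, let $K=\lceil m\mu(\mathcal I)\rceil$. Let $y_j$ be the quantile of $\mu/\mu(\mathcal I)$ of order $(j-1)/K$, so that $y_1=x_0$. Put

$$
\Pi(z)=\prod_{j=1}^K\frac{z-y_j}{z+y_j},\qquad V=2\sum_{j=1}^Ky_j .
$$

The counting measure of the nodes, divided by $m$, converges weakly to $\mu$. Consequently

$$
V=\{\kappa+o(1)\}m,\qquad\max_{\mathcal I}|\Pi|\le e^{-m+o(m)},\qquad\min_\Gamma|\Pi|\ge e^{-m-o(m)}\tag{10}
$$

for any fixed compact set $\Gamma$ in the right half-plane that is disjoint from $\mathcal I$. For the middle bound, truncate the kernel of $u$ from above. The truncated discrete potentials converge uniformly on $\mathcal I$. Their limits increase uniformly to one as the truncation is removed, by Dini's theorem.

For $|z|>x_1$ we also have

$$
\frac1{\Pi(z)}=\exp\Big(\frac Vz+\sum_{k=3,5,\dots}\frac{2\sum_jy_j^k}{kz^k}\Big).\tag{11}
$$

Write $N=\log(1/\varepsilon)$ and fix a small $\eta>0$.

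*Step 3: upper bound.* Because $y_1=x_0$, the only poles of $F/\Pi$ are the $y_j$. Let $R_j$ be its residues there, and set

$$
W(z)=\Pi(z)\sum_j\frac{R_j}{z-y_j}.
$$

This function interpolates $F$ at the nodes and is a real linear combination of the functions $(z+y_j)^{-1}$. It corresponds to the weight (5) with $g_j=y_j+x_0$. For $R>x_1$ and $|z|\ne R$, the residue theorem gives

$$
F(z)I(|z|<R)-W(z)=\frac{\Pi(z)}{2\pi i}\oint_{|\zeta|=R}\frac{F(\zeta)\,d\zeta}{\Pi(\zeta)(\zeta-z)} .
$$

Given $z$, take $R$ to be whichever of $\sqrt V$ and $\sqrt V+2$ is farther from $|z|$. By (11), $|F/\Pi|\lesssim e^{2\sqrt V}/R$ on that circle. The right side is therefore bounded by a constant times

$$
\frac{|\Pi(z)|\,e^{2\sqrt V}}{1+\big||z|-\sqrt V-1\big|}.
$$

On the imaginary axis, $|\Pi|=1$ and $F$ is square integrable. Thus $\|W\|_2\lesssim e^{2\sqrt V}$. On $\mathcal I$, (10) gives $|W-F|\le e^{-m+o(m)}$. Taking $m=(1+\eta)N$ in (9) yields

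$$
\log\{\omega(\varepsilon)/\varepsilon\}\le\{2+o(1)\}\sqrt{\kappa(1+\eta)N}.
$$

*Step 4: lower bound.* Let $W$ attain the infimum in (9) to within a factor of two. By Step 3, $\max_{\mathcal I}|W-F|\le e^{-N+o(N)}$ and $\|W\|_2\le e^{o(N)}$. The latter bounds $|W-F|$ by $e^{o(N)}$ on a fixed neighborhood of $\mathcal I$. By the two-constants theorem, there is a contour $\Gamma$ around $\mathcal I$, depending on $\eta$ but not on $N$, on which $|W-F|\le e^{-(1-\eta)N+o(N)}$.

Now take $m=(1-2\eta)N$, and put

$$
T(z)=\frac{z+x_0}{(z-x_0)^2\,\Pi(z)} .
$$

By (10), $\oint_\Gamma(F-W)T\,dz\to0$.

The rational function $T$ has all its poles in $\mathcal I$ and vanishes at infinity. Cauchy's formula for $H^2$ therefore moves $\oint_\Gamma WT\,dz$ to the imaginary axis. There $|T(z)|=|z+x_0|^{-1}$, so this integral is $O(\|W\|_2)$.

Finally, expand $(z-x_0)^{-2}/\Pi(z)$ in powers of $1/z$. By (11), each coefficient is at least the corresponding coefficient of $z^{-2}e^{V/z}$. Hence

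$$
\frac1{2\pi i}\oint_\Gamma FT\,dz=\frac1{2\pi i}\oint_\Gamma\frac{e^z\,dz}{(z-x_0)^2\Pi(z)}
\ge\sum_{j\ge0}\frac{V^j}{j!\,(j+1)!}=e^{\{2+o(1)\}\sqrt V}.
$$

It follows that $\log\|W\|_2\ge\{2+o(1)\}\sqrt{\kappa(1-2\eta)N}$. Letting $\eta\downarrow0$ in Steps 3 and 4 proves (4).

The statements about risk follow from Theorem 1, because its logarithmic factor is $O(N^{1/4})$ and is absorbed in the $o(1)$ term. ∎

### A.5 Proof of Theorem 3

Write $\psi(z)=(1+rgz)^{-1/r}$ and $A(z)=E\psi(z)$. The variable $U=A\{\Lambda_0(C)\}$ is uniform on $(0,1)$. Its conditional distribution function given $(\mathbf X,Y)$ is $H=\psi\circ A^{-1}$, and $H(1)=1$.

Let $\mathcal J=[e^{-g_+}/2,\ e^{-g_+}]$. For a bounded function $q$ on $\mathcal J$, use the score

$$
v(u)=\int_{\mathcal J}q(t)I(u\le t)\,dt .
$$

Since $A(1)\ge e^{-g_+}$, $v(U)\ne0$ implies $C\ge\tau$. Moreover, $E\{v(U)\mid\mathbf X,Y\}=\int_{\mathcal J}qH$.

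Both $|v|$ and the Lipschitz constant of $v$ are at most $\|q\|_\infty$. The Dvoretzky–Kiefer–Wolfowitz inequality gives $E\max_i|\hat U_i-U_i|^2\le1/n$. Replace $\hat U_i$ by $U_i$ in (7), and bound the bias and variance as in A.1. This gives

$$
E\|\hat{\mathbb B}_R-\mathbb B\|_F\le\sqrt h\,\Big\{\operatorname{ess\,sup}\Big|\int_{\mathcal J}qH-1\Big|+2\|q\|_\infty\sqrt{p/n}\Big\}.\tag{12}
$$

By (8), it suffices to control this error. We may construct complex $q$ and then take real parts.

*Part (a).* All the functions $\psi$, and hence $A$, are holomorphic and bounded by $2$ on $\mathrm{Re}\,z>-1/(2g_+)$. For $z\ge0$,

$$
A(z)\le(1+g_-z)^{-1},\qquad -A'(z)\ge g_-e^{-2g_+z}.
$$

The inverse function theorem therefore applies uniformly. It gives a bounded convex neighborhood $\Omega$ of $[e^{-g_+}/2,1]$, depending only on $g_-$ and $g_+$, on which every $H$ is holomorphic and bounded by $2$.

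Let $f$ be bounded and holomorphic on $\Omega$. Apply the two-constants theorem to the primitive of $f$ that vanishes at the left endpoint of $\mathcal J$, and then apply Cauchy's estimate at $1$. For some $\alpha\in(0,1)$ and every $\varepsilon>0$,

$$
|f(1)|\lesssim\|f\|_{L^1(\mathcal J)}^\alpha\big(\sup\nolimits_\Omega|f|\big)^{1-\alpha}
\le\varepsilon^{\alpha-1}\|f\|_{L^1(\mathcal J)}+\varepsilon^\alpha\sup\nolimits_\Omega|f| .
$$

By the Hahn–Banach theorem, the functional $(f,f)\mapsto f(1)$ extends to $L^1(\mathcal J)\oplus H^\infty(\Omega)$ with the same bound. This yields $q$ with $\|q\|_\infty\lesssim\varepsilon^{\alpha-1}$ and

$$
\Big|f(1)-\int_{\mathcal J}qf\Big|\lesssim\varepsilon^\alpha\sup\nolimits_\Omega|f| .
$$

Taking $\varepsilon=\sqrt{p/n}$ in (12) proves (a).

*Part (b).* Now $\psi(z)=e^{-gz}$. Let $\mathcal L$ be the set of Laplace transforms of probability laws on $[g_-,g_+]$. It is a compact metrizable space under locally uniform convergence in $\mathbb C$, and $A\in\mathcal L$.

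**Lemma 3:** *For every $A_0\in\mathcal L$ and $\eta>0$, there are an open neighborhood $\mathcal N$ of $A_0$, not depending on $n$, and functions $q_n$ such that $\|q_n\|_\infty=O(n^\eta)$ and*

$$
\sup_{A\in\mathcal N,\ g\in[g_-,g_+]}\Big|\int_{\mathcal J}q_n(t)e^{-gA^{-1}(t)}\,dt-1\Big|=O(n^{\eta-1}).
$$

*Proof.* Put $S=A_0^{-1}(e^{-g_+}/2)$ and $c=\pi/(2g_+)$. In the strip $|\mathrm{Im}\,z|<c$, the derivative $A_0'$ has negative real part and hence no zeros.

Take $R>S$ such that $A_0'$ has no zero on $|z|=R$. Let $\zeta_1,\dots,\zeta_l$ be its distinct zeros inside. Let $D$ be the closed disc of radius $R$ with open discs of a small radius $\varrho<c$ removed around the $\zeta_j$.

On the compact set $D$ we have $A_0'\ne0$. So for some $\varrho'>0$ and every $z\in D$, the function $A_0(\cdot)-A_0(z)$ has exactly one zero in the disc of radius $\varrho'$ about $z$. Its modulus on the boundary of that disc is bounded below, uniformly in $z$.

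By Rouché's theorem, for all $A$ in a neighborhood $\mathcal N$ of $A_0$, the equation $A(z')=A_0(z)$ has exactly one root $z'=\phi(z)$ in that disc. The function $\phi$ is holomorphic near $D$. By symmetry it is real on $[0,S]$, where it equals $A^{-1}\circ A_0$. Thus $f=e^{-g\phi}$ is bounded on $D$, uniformly in $A\in\mathcal N$ and $g$. It satisfies $f(0)=1$, and $f\{A_0^{-1}(t)\}=e^{-gA^{-1}(t)}$ on $\mathcal J$.

Apply Cauchy's formula on $D$ and expand its kernel in geometric series. Keep $k$ terms on the outer circle and $m$ terms on each inner circle, where

$$
k=\Big\lceil\frac{\log n}{\log(R/S)}\Big\rceil,\qquad m=\Big\lceil\frac{\log n}{\log(c/\varrho)}\Big\rceil .
$$

On $[0,S]$, this approximates $f$ with a uniform error $O\{(S/R)^k+(\varrho/c)^m\}=O(1/n)$. The approximation belongs to the linear space

$$
\mathcal R_n=\Big\{Q(z)\Big/\prod_j(z-\zeta_j)^m:\ Q\text{ a polynomial of degree at most }K\Big\},\qquad K=k+lm .
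$$

This space does not depend on $A$ or $g$.

Every $f_1\in\mathcal R_n$ satisfies

$$
|f_1(0)|\le c_*^{K+1}\int_{\mathcal J}|f_1\{A_0^{-1}(t)\}|\,dt,\tag{13}
$$

with $c_*>1$ independent of $R$, $\varrho$ and $n$. For the numerator, this follows by a Legendre expansion on the interval $A_0^{-1}(\mathcal J)$. For the denominator, use $|z-\zeta_j|/|\zeta_j|\le1+S/c$ on $[0,S]$.

Choose first $R$ large and then $\varrho$ small, so that $K\log c_*\le\eta\log n+O(1)$. By (13) and the Hahn–Banach theorem, there is $q_n$ with $\|q_n\|_\infty=O(n^\eta)$ and

$$
\int_{\mathcal J}q_n\,(f_1\circ A_0^{-1})=f_1(0)\quad\text{for all }f_1\in\mathcal R_n .
$$

Applying this identity to the approximation of $f$ proves the lemma. ∎

We next estimate $A$. On half of the sample, estimate $P(C\ge\tau\mid\mathbf X)=e^{-g(\mathbf X)}$ by nearest neighbors, and truncate the estimate to $[e^{-g_+},e^{-g_-}]$. With a number of neighbors that diverges and is $o(n)$, this estimate is consistent in $L^1$ for every distribution (Stone, 1977). Let $\hat g$ be its negative logarithm. Averaging $e^{-z\hat g(\mathbf X_i)}$ over the other half gives $\hat A\in\mathcal L$ with $\hat A\to A$ in probability.

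For each integer $j\ge1$, cover $\mathcal L$ by finitely many neighborhoods from Lemma 3 with $\eta=1/(2j)$. There is a radius $\varrho_j>0$ such that every ball of that radius lies in one member of the cover. Select the first member containing the ball about $\hat A$, and let $\hat{\mathbb B}^{(j)}$ be (7) with its $q_n$.

With probability tending to one, the selected member contains $A$. Applying (12) to each of the finitely many members that contain $A$ gives

$$
P\big(\|\hat{\mathbb B}^{(j)}-\mathbb B\|_F\le n^{-1/2+1/j}\big)\to1\quad\text{for each fixed }j .
$$

Finally, in the manner of Lepski (1990), let $\hat\jmath$ be the largest $j\le n$ such that

$$
\|\hat{\mathbb B}^{(j)}-\hat{\mathbb B}^{(i)}\|_F\le2n^{-1/2+1/i}\quad\text{for all }i\le j .
$$

Any fixed $j$ qualifies with probability tending to one. Hence, with probability tending to one, $\hat\jmath\ge j$ and $\|\hat{\mathbb B}^{(\hat\jmath)}-\mathbb B\|_F\le3n^{-1/2+1/j}$. Since $j$ is arbitrary, (b) follows. ∎

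### A.6 Proof of Theorem 4

Again take $\Lambda_0(t)=t$ and $\tau=1$. Let $(g_1,g_2,g_3)=(g_-,(g_-+g_+)/2,g_+)$ and $(\lambda_1,\lambda_2,\lambda_3)=(1,-2,1)$. For $t>0$ put

$$
a_j(t)=\lambda_je^{g_jt}\Big/\sum_i\lambda_ie^{g_it}.
$$

The denominator is positive by strict convexity, and

$$
\sum_ja_j(t)=1,\qquad\sum_ja_j(t)e^{-g_jt}=0,\qquad\sum_ja_j(t)g_je^{-g_jt}=0 .\tag{14}
$$

Let $\chi$ be smooth and supported in $[1/2,2]$, with $\chi(1)=1$. For $\gamma\in\{\mathbf e_1,\mathbf e_2\}$ and standard normal $\mathbf X$, define

$$
P(Y>t,J=j\mid\mathbf X)=\tfrac13e^{-t}-2\sigma\sin(\gamma^\top\mathbf X)\chi(t)a_j(t),\qquad j=1,2,3 .
$$

If $\sigma_0$ is small and $\sigma\le\sigma_0$, each of these functions decreases from $1/3$ to $0$. Given $(\mathbf X,Y,J)$, let $C$ be exponential with rate $g_J$.

By the first identity in (14), $Y$ depends on $\mathbf X$ only through $\gamma^\top\mathbf X$, and $E\{\gamma^\top\mathbf X\,b_1(Y)\}=2e^{-1/2}\sigma>\sigma$. By the other two, neither $P(\tilde Y>t\mid\mathbf X)$ nor the conditional subdensity of $\tilde Y$ on $\{\delta=0\}$ depends on $\gamma$.

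The law of $(\mathbf X,\tilde Y,\delta)$ is therefore the same for both directions. Their projections are at distance one, so every estimator has average risk at least $1/2$, even with the loss truncated at one. Lemma 2 transfers this bound to $\mathcal P$. ∎
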